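\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\wo}{\omega_o}
\allowdisplaybreaks

\begin{document}

\title{Myopic Sensing of Many Channels at Any False Alarm Rate: Exact Optimality and the Logarithmic Utility Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a user that senses $k$ of $N$ independent, identical, positively correlated two-state Markov channels through a noisy detector, starting from the stationary belief. Known conditions for the optimality of myopic sensing in this restless bandit problem restrict the false alarm rate, the discount factor or the channel memory. We show that none of these restrictions is needed when there are enough channels and the utility lies between linear and logarithmic, in a sense made precise below. Under acknowledgement feedback with any false alarm rate, the myopic policy is then exactly optimal for all horizons and discount factors once $N\ge Ck\log(2k)$, where $C$ depends only on the channel and the detector. For sufficiently large $N$, the same holds for every detector satisfying a non-resonance condition, which covers soft decisions and generic two-sided errors. The logarithmic boundary is sharp: a smooth utility of the total rate, including a guaranteed base rate, has this optimality property at all false alarm rates if and only if its relative risk aversion lies in $[0,1]$. Finally, under acknowledgement feedback, for every $N$ and every concave utility, the long-run loss of myopic sensing is $O(\sqrt{k})$ times the value of one channel. Exact optimality with few channels and a high false alarm rate is not settled here.
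\end{abstract}

\begin{IEEEkeywords}
Restless multi-armed bandit (RMAB), myopic policy, imperfect sensing, opportunistic spectrum access, relative risk aversion
\end{IEEEkeywords}

\section{Introduction}

We consider a communication system in which a user can examine only $k$ of $N$ channels in each slot, and its detector makes errors. The myopic policy examines the $k$ channels most likely to be good. The question is whether the user can do better, either by exploring a less promising channel or by saving a promising one for later.

Wang, Chen, Liu and Al Agha~\cite{WCLA} studied this restless multi-armed bandit (RMAB) problem for the regular utilities of~\cite{WC}, with acknowledgement (ACK) feedback. Their optimality theorem has two quantitative hypotheses. The false alarm rate must satisfy
\begin{equation}\label{eq:old}
\epsilon<\frac{p_{01}(1-p_{11})}{p_{11}(1-p_{01})},
\end{equation}
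where $p_{01},p_{11}$ are the transition probabilities. The discount factor must be at most a multiple of the ratio of the smallest to the largest marginal utility. Both hypotheses are severe. For $p_{01}=0.1$ and $p_{11}=0.9$, the first requires $\epsilon<1/81$. For a logarithmic utility, the second requires a discount factor of order $1/k$.

Two difficulties arise when these hypotheses are dropped.
\begin{itemize}
\item A channel that fails need no longer become the worst channel. The myopic policy is then not a round robin, and its value is not the multi-affine function on which the analysis in~\cite{WCLA} rests.
\item With a concave utility, a good channel is worth less when other good channels are at hand. The user is tempted to set it aside and explore. A proof must therefore control policies that accumulate more than $k$ promising channels.
\end{itemize}

We obtain three results. All concern identical, positively correlated channels started from the stationary belief.
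\begin{enumerate}
\item If the utility is mildly concave (Definition~\ref{def:mild}), the detector is non-resonant (Definition~\ref{def:nr}) and $N\ge N_0$, then myopic sensing is exactly optimal (Theorem~\ref{thm:main}). The number $N_0$ does not depend on the horizon or the discount factor, so the result covers horizons over which every channel is revisited many times. ACK feedback is non-resonant at every false alarm rate, and for it $N_0=O(k\log 2k)$.
\item For a fixed positive false alarm rate, an $\alpha$-fair utility has this property for all $k$ and all channels exactly when $0\le\alpha\le1$ (Theorem~\ref{thm:nec} and Corollary~\ref{cor:rra}). The failure beyond the logarithm is caused by false alarms.
\item Under ACK feedback, for every $N$ and every concave utility, the long-run loss is $O(\sqrt k)$ times the value of one channel (Theorem~\ref{thm:all}).
\end{enumerate}

The proof of the first result starts from an explicit function that bounds every policy and charges each departure from myopic behavior at a linear rate. This confines an optimal policy to confusing nearly equal beliefs. A convexity argument then excludes those confusions too.

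Section~\ref{sec:model} formulates the problem. Section~\ref{sec:analysis} presents the results and applies them to examples. Section~\ref{sec:related} reviews related work, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:model}

\subsection{Channel and Sensing Model}

Each of $N$ independent channels is a Markov chain on the states good ($1$) and bad ($0$), with $0<p_{01}<p_{11}<1$. Put
\[
\rho\triangleq p_{11}-p_{01},\qquad \wo\triangleq\frac{p_{01}}{1-\rho},\qquad \tau(y)\triangleq\rho y+(1-\rho)\wo .
\]
In slot $t=1,\dots,T$ the user senses a set $A$ of $k<N$ channels. A sensed channel returns an observation with law $\mathsf P_1$ if it is good and $\mathsf P_0\ne\mathsf P_1$ if it is bad. Observations are independent given the channel states.

Let $\omega_i$ be the conditional probability that channel $i$ is good, and let $\Omega=(\omega_1,\dots,\omega_N)$. The \emph{stationary start} is $\Omega(1)=(\wo,\dots,\wo)$. An unsensed belief $y$ becomes $\tau(y)$. A sensed belief becomes $\tau(\varphi_\ell(y))$, where $\ell\in[0,\infty]$ is the observed likelihood ratio $d\mathsf P_1/d\mathsf P_0$ and
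\[
\varphi_\ell(y)\triangleq\frac{\ell y}{\ell y+1-y}.
\]
We write $Kf(y)$ for the expectation of $f(\tau(\varphi_\ell(y)))$ when the current belief is $y$.

The \emph{ACK model} of~\cite{WCLA,LZK} is the following special case. A good channel returns an ACK with probability $q\triangleq1-\epsilon$, where $0\le\epsilon<1$, and a bad channel never does. With $\varphi\triangleq\varphi_\epsilon$,
\begin{equation}\label{eq:ack}
Kf(y)=qy\,f(p_{11})+(1-qy)\,f(\tau(\varphi(y))).
\end{equation}

\begin{lemma}\label{lem:K}
For $y\le y'$, the beliefs $Y,Y'$ that follow sensing can be coupled so that $Y\le Y'$, and then $\E[Y'-Y]=\rho(y'-y)$. Moreover, $K$ preserves convexity.
\end{lemma}
\begin{proof}
The likelihood ratio is stochastically larger under $\mathsf P_1$ than under $\mathsf P_0$, and $\varphi_\ell(y)$ increases in both arguments. This gives the coupling, and $\E Y=\tau(y)$ gives the expectation. If $f_0,f_1$ are densities of $\mathsf P_0,\mathsf P_1$, then $Kf(y)$ is the integral of
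\begin{equation}\label{eq:persp}
\big(yf_1+(1-y)f_0\big)\,(f\circ\tau)\Big(\frac{yf_1}{yf_1+(1-y)f_0}\Big).
\end{equation}
For convex $f$ this is a perspective function composed with an affine map of $y$, so it is convex.
\end{proof}

\subsection{Optimal Sensing Problem and Myopic Policy}

A regular utility~\cite{WC} is a symmetric, nondecreasing function $F$ of the sensed beliefs that is affine in each of them. Equivalently,
\[
F(\Omega_A)=\E\,h(Z),
\]
where $Z$ is the number of good channels in $A$ and $h$ is nondecreasing on $\{0,\dots,k\}$. Put $\Delta_j\triangleq h(j)-h(j-1)$. A reward $g(Y)$ depending on the number $Y$ of ACKs corresponds to $h(j)=\E g(\Bin(j,q))$.

\begin{definition}\label{def:mild}
The utility is \emph{mildly concave} if
\[
0\le(j+1)(\Delta_j-\Delta_{j+1})\le\Delta_{j+1},\qquad 1\le j<k.
\]
That is, $\Delta_j$ is nonincreasing and $(j+1)\Delta_j$ is nondecreasing.
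\end{definition}

The two extremes are the linear utility and the utility with $\Delta_j=1/(j+1)$, which grows logarithmically.

For a discount factor $0\le\beta\le1$, the optimal value satisfies $V_{T+1}=0$ and
\[
V_t(\Omega)=\max_{|A|=k}Q_t(\Omega,A),\qquad Q_t(\Omega,A)\triangleq F(\Omega_A)+\beta\,\E V_{t+1}(\Omega'),
\]
where $\Omega'$ is the next belief vector. An action is \emph{myopic} if it selects $k$ largest beliefs. Ties may be broken arbitrarily.

The following properties are standard; see~\cite{SS} for convexity and~\cite{WCLA2} for a Lipschitz bound of this form.

\begin{lemma}\label{lem:V}
Suppose all $\Delta_j\le1$, and put $\Lambda\triangleq1/(1-\rho)$. In each belief separately, $V_t$ and $Q_t(\cdot,A)$ are convex, nondecreasing and $\Lambda$-Lipschitz. They are invariant under relabeling of the channels.
\end{lemma}
\begin{proof}
Use backward induction, Lemma~\ref{lem:K} and $1+\beta\rho\Lambda\le\Lambda$.
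\end{proof}

\section{Analysis on Optimality of Myopic Sensing under General Sensing Errors}\label{sec:analysis}

We first construct an auxiliary value function and use it to prove exact optimality. We then show that the restriction on the utility is necessary, and finally treat an arbitrary number of channels. We use the following notation.
\begin{itemize}
\item $x\vee y\triangleq\max(x,y)$, applied entrywise to vectors.
\item $R$ is the kernel $Rf\triangleq K[f(\cdot\vee\wo)]$. It describes one sensor that replaces its channel by an unused one whenever the belief falls below $\wo$.
\item $\mu_0(y)\triangleq y$, $\mu_{s+1}\triangleq R\mu_s$ and $a_s\triangleq\mu_s(\wo)$. Thus $\mu_s(y)$ is the probability that this sensor is on a good channel after $s$ slots.
\item $L\triangleq\sum_{s\ge0}\sup_{y,y'}\|R^s(y,\cdot)-R^s(y',\cdot)\|_{TV}$.
\item $\chi(r)\triangleq r^{-1}\sum_{s\ge0}[\mu_s(\wo+r)-2\mu_s(\wo)+\mu_s(\wo-r)]$.
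\item $D(\Omega,A)\triangleq\sum_{i\in A}(\wo-\omega_i)^++\sum_{i\notin A}(\omega_i-\wo)^+$.
\end{itemize}

\begin{definition}\label{def:nr}
The detector is \emph{non-resonant} for the given channel if $\chi(r)\to0$ as $r\downarrow0$.
\end{definition}

Resonance can occur only if a belief started at $\wo$ returns exactly to $\wo$ with positive probability. The next lemma is proved in Appendix~\ref{app:one}.

\begin{lemma}\label{lem:one}
(a) Each $\mu_s$ is convex, nondecreasing and $\rho^s$-Lipschitz. Also $\mu_{s+1}\ge a_s\vee\rho\mu_s$ and $a_s\le p_{11}$.

(b) $L<\infty$.

(c) In the ACK model, $\chi(r)=0$ for all small $r$, whatever $\epsilon\in[0,1)$ is. A detector whose likelihood ratio has no atom in $(0,\infty)$ is non-resonant. A finite-alphabet detector with no symbol of likelihood ratio $1$ is non-resonant, for each $\wo$, for all but countably many $\rho$.
\end{lemma}

\subsection{Auxiliary Value Function and Its Properties}

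In this subsection and the next, the utility is mildly concave. A constant utility is trivial, so we normalize $\Delta_1=1$. Then $\Delta_k\ge2/(k+1)\ge1/k$.

With an unlimited supply of unused channels, $k$ sensors evolving independently under $R$ would earn
\[
W_t(x)\triangleq\sum_{s=0}^{T-t}\beta^sF(\mu_s(x_1),\dots,\mu_s(x_k)),\qquad x\in[0,1]^k .
\]
This function is $\Lambda$-Lipschitz in each entry and satisfies $W_t=F+\beta R^{\otimes k}W_{t+1}$. We extend it to vectors having more than $k$ beliefs above $\wo$.

\begin{definition}[Auxiliary Value Function]
For $0\le a<1$, let
\[
h_a(j)\triangleq\begin{cases}\E\,h(j+\Bin(k-j,a)),&0\le j\le k,\\ h(k)+(1-a)\Delta_k(j-k),&j>k.\end{cases}
\]
Let $\Phi_a(\eta_1,\dots,\eta_N)\triangleq\E h_a(J)$, where $J$ is a sum of independent Bernoulli variables with parameters $\eta_i$. Define
\[
\eta_s(y)\triangleq\frac{\mu_s(y\vee\wo)-a_s}{1-a_s},\qquad
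U_t(\Omega)\triangleq\sum_{s=0}^{T-t}\beta^s\,\Phi_{a_s}\big(\eta_s(\omega_1),\dots,\eta_s(\omega_N)\big).
\]
\end{definition}

The function $U_t$ is nondecreasing. If $\eta_i=0$ outside a $k$-set $A$, then $\Phi_a(\eta)=F(a+(1-a)\eta_A)$. Consequently,
\begin{equation}\label{eq:UW}
U_t(\Omega)=W_t(\Omega_A\vee\wo)\quad\text{if }\omega_i\le\wo\text{ for all }i\notin A.
\end{equation}

\begin{lemma}[Linear Penalty]\label{lem:super}
Put $\kappa\triangleq(1-p_{11})/k$ and $c\triangleq(1-\rho^\kappa)/k$. For every $\Omega\in[0,1]^N$, every action $A$ and every $t\le T$,
\[
F(\Omega_A)+\beta\,\E U_{t+1}(\Omega')\le U_t(\Omega)-c\,D(\Omega,A).
\]
\end{lemma}

The proof is given in Appendix~\ref{app:super}. The reason is that the advantage of an unsensed channel shrinks at least by the factor $\rho$ per slot, while mild concavity keeps its marginal utility from growing by as much as $1/\rho$.

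\subsection{Exact Optimality with Many Channels}

Let $\mathcal S$ be the set of belief vectors that have at most $k$ entries above $\wo$ and satisfy
\begin{equation}\label{eq:stock}
\#\{i:\wo-\omega_i>\rho^j\}\le jk,\qquad j=0,1,2,\dots
\end{equation}
The stationary start belongs to $\mathcal S$. If the unsensed entries are at most $\wo$ and satisfy~\eqref{eq:stock}, then $\Omega'\in\mathcal S$ whatever the sensed entries are, because unsensed deficits are multiplied by $\rho$. In particular, myopic actions preserve $\mathcal S$.

\begin{lemma}[Small Effect of Low Beliefs]\label{lem:flat}
Put $\delta_N\triangleq\Lambda N\rho^{N/k-3}$. For every $\Omega\in\mathcal S$ and every $t$,
\[
0\le V_t(\Omega\vee\wo)-V_t(\Omega)\le\delta_N.
\]
Moreover, $D(\Omega,A^*)\le\delta_N$ for every myopic action $A^*$.
\end{lemma}

The proof is given in Appendix~\ref{app:flat}. The bound does not grow with the horizon.

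\begin{theorem}\label{thm:main}
Fix $k$, $0<p_{01}<p_{11}<1$ and a non-resonant detector. There is an $N_0$ such that, for every $N\ge N_0$, every mildly concave utility, every horizon $T$ and every $\beta\in[0,1]$, the myopic policy is optimal from the stationary start, and from every other $\Omega(1)\in\mathcal S$.

In the ACK model this holds for every $\epsilon\in[0,1)$ with $N_0=Ck\log(2k)$, where $C$ depends only on $p_{01},p_{11},\epsilon$.
\end{theorem}

\begin{proof}
Choose $0<r\le\frac12\min(\wo,1-\wo)$ with $\chi(r)\le c/2$. Put
\[
\sigma\triangleq\frac{\Lambda(kL+1)\delta_N}{c},\qquad \xi\triangleq\frac{2\sigma+\Lambda\delta_N}{c}.
\]
Choose $N_0$ so that, for all $N\ge N_0$,
\begin{equation}\label{eq:N0}
4(\sigma+2\Lambda\xi)<cr/2 .
\end{equation}
This implies $\xi<r/2$. In the ACK model $r$ can be chosen independently of $k$, and $1/c=O(k^2)$. So~\eqref{eq:N0} only requires $N\rho^{N/k}$ to be smaller than an inverse polynomial in $k$, which gives the stated $N_0$.

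For $x\in[\wo,1]^k$, let $e_t(x)\triangleq W_t(x)-V_t(x,\wo,\dots,\wo)$, and let $m_t\triangleq\min_xe_t(x)$. We prove by backward induction that myopic actions are optimal on $\mathcal S$ and that
\begin{align}
V_t(\Omega)&\le U_t(\Omega)-m_t+\sigma &&\text{for all }\Omega\in[0,1]^N,\label{eq:up}\\
V_t(\Omega)&\ge U_t(\Omega)-m_t-\sigma &&\text{for all }\Omega\in\mathcal S.\label{eq:low}
\end{align}
Both inequalities hold at $T+1$. Assume the claims for all slots after $t$, and write $m\triangleq\beta m_{t+1}$.

\emph{Step 1: an optimal action is nearly myopic.}
By~\eqref{eq:up} at $t+1$ and Lemma~\ref{lem:super}, for all $\Omega$ and $A$,
\begin{equation}\label{eq:Q1}
Q_t(\Omega,A)+m\le U_t(\Omega)-cD(\Omega,A)+\sigma .
\end{equation}
If the unsensed entries satisfy~\eqref{eq:stock}, we also have
\begin{equation}\label{eq:Q2}
|Q_t(\Omega,A)+m-W_t(\Omega_A)|\le\sigma+\Lambda\sum_{i\notin A}(\omega_i-\wo)^+ .
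\end{equation}
To see this, lower the unsensed entries exceeding $\wo$ to $\wo$, at the cost given by Lemma~\ref{lem:V}. The next state then lies in $\mathcal S$, where~\eqref{eq:UW}, \eqref{eq:up} and~\eqref{eq:low} apply.

Now fix $\Omega\in\mathcal S$. By~\eqref{eq:Q2}, \eqref{eq:UW} and Lemma~\ref{lem:flat}, a myopic action satisfies
\[
Q_t(\Omega,A^*)+m\ge U_t(\Omega)-\Lambda\delta_N-\sigma .
\]
Comparing with~\eqref{eq:Q1}, every optimal action $A$ has $D(\Omega,A)\le\xi$.

\emph{Step 2: an optimal action is exactly myopic.}
Suppose $A$ is optimal but not myopic. Pick $i\notin A$ and $j\in A$ with $x\triangleq\omega_i>y\triangleq\omega_j$. By Step 1,
\[
\wo-\xi\le y<x\le\wo+\xi .
\]
Put $M\triangleq A\setminus\{j\}$. Replace $\omega_i$ by a variable $u$. Let $Q^i(u)$ and $Q^j(u)$ be the values of $Q_t$ for the actions $M\cup\{i\}$ and $M\cup\{j\}$. Both are convex in $u$, and $Q^i(y)=Q^j(y)$ by symmetry. Since $x-y\le r$, convexity gives
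\begin{equation}\label{eq:chord}
\frac{Q^i(x)-Q^j(x)}{x-y}\ge\frac{Q^i(y)-Q^i(y-r)}{r}-\frac{Q^j(y+r)-Q^j(y)}{r}.
\end{equation}

Let $w(u)\triangleq W_t(\Omega_M\vee\wo,u)$. From~\eqref{eq:Q2} and $D(\Omega,A)\le\xi$,
\[
|Q^i(u)+m-w(u)|\le\sigma+\Lambda\xi\qquad\text{for all }u.
\]
To bound $Q^j(\wo+r)$, raise the entries in $M$ to at least $\wo$, set $\omega_j=\wo$, and lower the unsensed entries other than $i$ to at most $\wo$. The total decrease of beliefs is at most $\xi$. The resulting state has $U_t=w(\wo+r)$ and $D=r$, so~\eqref{eq:Q1} gives
\[
Q^j(\wo+r)+m\le w(\wo+r)-cr+\sigma+\Lambda\xi .
\]
The function $w$ is a constant plus a combination of the $\mu_s$ with coefficients in $[0,1]$. Hence $w(\wo+r)-2w(\wo)+w(\wo-r)\le r\chi(r)$. Replacing $y$ by $\wo$ changes each of the four values on the right of~\eqref{eq:chord} by at most $\Lambda\xi$, where we read $Q^j(y)$ as $Q^i(y)$. That side is therefore at least
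\[
c-\chi(r)-\frac{4(\sigma+2\Lambda\xi)}{r}>0 .
\]
This contradicts the optimality of $A$. All myopic actions have the same value by symmetry, so they are all optimal.

\emph{Step 3: the error does not accumulate.}
For $x\in[\wo,1]^k$, the vector $(x,\wo,\dots,\wo)$ lies in $\mathcal S$. Step 2 and Lemma~\ref{lem:flat} give
\[
e_t=\beta R^{\otimes k}e_{t+1}+\zeta_t,\qquad 0\le\zeta_t\le\delta_N,
\]
and the same holds in later slots. Iterate this identity. The total variation distance between product measures is at most the sum of the distances between their factors, so
\begin{equation}\label{eq:osc}
\max e_t-m_t\le kL\delta_N,\qquad m_t\le m+(kL+1)\delta_N .
\end{equation}
The first bound, Lemma~\ref{lem:flat} and~\eqref{eq:UW} yield~\eqref{eq:low}.

For~\eqref{eq:up}, take any $\Omega$. Let $X$ be the sum of $(\omega_i-\wo)^+$ outside a myopic set $A^*$. If $X\le\sigma/\Lambda$, then with $x=\Omega_{A^*}\vee\wo$,
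\[
V_t(\Omega)\le V_t(x,\wo,\dots,\wo)+\sigma\le W_t(x)-m_t+\sigma\le U_t(\Omega)-m_t+\sigma .
\]
Otherwise every action has $cD(\Omega,A)\ge cX>(kL+1)\delta_N$. Then~\eqref{eq:Q1} and the second bound in~\eqref{eq:osc} yield~\eqref{eq:up}. The induction is complete.
\end{proof}

Since $N_0$ does not depend on $T$ or $\beta$, the same policy also maximizes the infinite-horizon discounted reward and the long-run average reward from these initial beliefs.

\subsection{Necessity of the Condition on the Utility}

\begin{theorem}\label{thm:nec}
Consider the ACK model with $0<\epsilon<1$, $k\ge2$ and a regular utility. Put $G(z)\triangleq F(z,\dots,z)$. Suppose that
\[
\text{(a) } G'(p)<\epsilon p\,G'(p^2)\text{ for some }p\in(0,1),\qquad\text{or}\qquad\text{(b) }\Delta_{k-1}<\Delta_k .
\]
Then there are $0<p_{01}<p_{11}<1$ and $T$ such that, for $\beta=1$ and every $N\ge kT$, the myopic policy is strictly suboptimal from the stationary start.
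\end{theorem}

\begin{proof}
When $N\ge kT$, unused channels with belief $\wo$ are always available.

(a) Take $p_{11}=p$. The sequence $z_0=p$, $z_{n+1}=\tau(\varphi(z_n))$ eventually falls to $\wo$ or below. Let $x=z_n$ be its last term above $\wo$, and take $T=n+3$. With positive probability, the myopic policy reaches slot $T-1$ holding $k-1$ channels of belief $p$ and one of belief $x$.

Consider the sensor on the latter channel. Under the myopic policy, its probabilities of being on a good channel in the last two slots are
\[
x\qquad\text{and}\qquad qxp+(1-qx)\wo .
\]
Let it instead try an unused channel, keep that channel after an ACK, and otherwise return to the old one. The probabilities become
\[
\wo\qquad\text{and}\qquad q\wo p+(1-q\wo)\tau(x).
\]
The other sensors are unaffected and independent of this one. As $p-\wo=\rho(1-\wo)$, the change gains
\begin{equation}\label{eq:gain}
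\frac{x-\wo}{k}\Big[\epsilon\rho\,G'(\mu_1(p))-G'(p)\Big].
\end{equation}
When $p_{01}\downarrow0$, we have $\rho\to p$ and $\mu_1(p)\to p^2$. So the gain is positive for small $p_{01}$.

(b) First let the channel states be constant in time, with prior $\wo$. The myopic policy keeps every channel that has returned an ACK and replaces every other one. Suppose slot 1 yields exactly $k-1$ ACKs. In slot 2, set one good channel aside and make an additional trial of an unused channel. Resume the good channel in slot 3. If only the additional trial returned an ACK, give that channel to the searching sensor.

The cost in slot 2 is $(1-\wo)[(1-\wo)\Delta_{k-1}+\wo\Delta_k]$. As $T\to\infty$, the later gain tends to
\[
q\wo(1-q\wo)\sum_{s\ge0}(1-q\wo)^s(1-\wo)\Delta_k=(1-q\wo)(1-\wo)\Delta_k .
\]
The gain exceeds the cost for small $\wo$ and large $T$. Fix these values. The rewards of both policies are continuous in $\rho$. For $\rho$ close to $1$ the first policy is still myopic, since an acknowledged channel stays above $\wo$ for $T$ slots.
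\end{proof}

The factor $\epsilon$ in~\eqref{eq:gain} shows the mechanism. Sensing a marginal channel risks discarding it after a false alarm, and the user may prefer to keep it for a slot in which it is worth more.

Suppose now that the user has a guaranteed base rate $b$ and gains $a$ per ACK, so that its reward is $u(b+aY)$. Call $u$ \emph{safe at $\epsilon$} if the following holds for all $0<2a\le b$, all $k$ and all $0<p_{01}<p_{11}<1$: for all sufficiently large $N$, the myopic policy is optimal from the stationary start for every $T$ and $\beta$.

\begin{corollary}\label{cor:rra}
Let $u$ be nondecreasing and twice continuously differentiable on $(0,\infty)$.
\begin{enumerate}
\item $u$ is safe at every $\epsilon\in[0,1)$ if and only if $0\le-xu''(x)\le u'(x)$ for all $x>0$.
\item For each fixed $\epsilon\in(0,1)$, the utility with $u'(x)=x^{-\alpha}$ is safe at $\epsilon$ if and only if $0\le\alpha\le1$.
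\end{enumerate}
\end{corollary}

The proof is given in Appendix~\ref{app:rra}.

\subsection{Near Optimality for Any Number of Channels}

When $N/k$ is small, channels are revisited before their beliefs recover, and Theorem~\ref{thm:main} does not apply. We compare the system with its \emph{myopic fluid}. This is a deterministic measure $\nu_t$ of mass $N$ on the beliefs, with $\nu_1$ concentrated at $\wo$. In each slot the highest $k$ units of mass move by $K$ and the rest by $\tau$. Let $\bar z_t$ be the total belief of the sensed mass, and let $Z_t$ be the number of good channels sensed in the actual system.

\begin{lemma}\label{lem:fluid}
In the ACK model, for every $\epsilon\in[0,1)$, $N$, $k$, $T$ and $\beta$, every policy satisfies
\[
\sum_{t=1}^T\beta^{t-1}\E Z_t\le\sum_{t=1}^T\beta^{t-1}\bar z_t
\]
from the stationary start.
\end{lemma}

The proof is given in Appendix~\ref{app:fluid}.

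\begin{theorem}\label{thm:all}
Consider the ACK model from the stationary start, with any $\epsilon\in[0,1)$ and any $k<N$. Put
\[
B\triangleq\frac{\Delta_1\sqrt k}{2(1-\rho)} .
\]
If $h$ is nondecreasing and concave, no policy exceeds the long-run average reward of the myopic policy by more than $B$. If $h$ is linear, the myopic policy loses at most $B\sum_{t=1}^T\beta^{t-1}$, for every $T$ and $\beta$.
\end{theorem}

\begin{proof}
For measures of mass $N$, let
\[
d(\nu,\nu')\triangleq\int_0^1|\nu(u,1]-\nu'(u,1]|\,du .
\]
This is the minimum cost of transporting $\nu$ to $\nu'$, and matching by rank attains it. Matched masses receive the same action. By Lemma~\ref{lem:K}, the fluid update therefore contracts $d$ by the factor $\rho$. The total sensed belief is $1$-Lipschitz in $d$, so $\bar z_t$ converges to a limit $\bar z$.

Let $\hat\nu_t$ be the counting measure of the beliefs under the myopic policy. Given the past, the mean of $\hat\nu_{t+1}$ is the fluid update of $\hat\nu_t$. The count $\hat\nu_{t+1}(u,1]$ is a constant plus $k$ independent Bernoulli variables, and it is deterministic for $u\notin[p_{01},p_{11}]$. Thus
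\[
\E d(\hat\nu_{t+1},\nu_{t+1})\le\rho\,\E d(\hat\nu_t,\nu_t)+\rho\sqrt k/2 .
\]
The conditional variance of $Z_t$ is at most $k/4$. Under the myopic policy, therefore,
\[
\E|Z_t-\bar z_t|\le\frac{\rho\sqrt k}{2(1-\rho)}+\frac{\sqrt k}2=\frac{\sqrt k}{2(1-\rho)} .
\]
Interpolate $h$ linearly. The myopic policy earns at least $h(\bar z_t)-B$ in slot $t$. Together with Lemma~\ref{lem:fluid}, this proves the linear case. For concave $h$, Jensen's inequality and Lemma~\ref{lem:fluid} bound the average reward of any policy over $T$ slots by $h(T^{-1}\sum_t\bar z_t)$, which tends to $h(\bar z)$.
\end{proof}

\subsection{Discussion}

Consider first one unit of reward per ACK. The theorem in~\cite{WCLA} covers every $N$ but assumes~\eqref{eq:old}. Theorem~\ref{thm:main} covers every $\epsilon$ once $N\ge Ck\log(2k)$. For the remaining $N$, Theorem~\ref{thm:all} bounds the relative loss by $1/(2p_{01}\sqrt k)$, since a fixed set of channels already earns $qk\wo$ per slot. This bound is useful only for large $k$.

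Consider next the reward $\log(1+sY)$ with $0<s\le1/2$. For fixed $s$ and $\epsilon$, the ratio $\Delta_k/\Delta_1$ is of order $1/k$, and so is the discount factor allowed in~\cite{WCLA}. Corollary~\ref{cor:rra} gives optimality without discounting for large $N$. We do not claim that the constant $2$ in the requirement $b\ge2a$ is the best possible.

Finally, let the user earn one unit whenever at least one ACK is obtained. This is the second example of~\cite{WCLA}, and $G'(z)=kq(1-qz)^{k-1}$. For any $\epsilon\in(0,1)$, condition (a) of Theorem~\ref{thm:nec} holds for all large $k$. So for suitable channels myopic sensing fails even from the stationary start, however large $N$ is.

\section{Related Work}\label{sec:related}

The RMAB model and its Lagrangian relaxation are due to Whittle~\cite{Whittle}; a recent review is~\cite{NM}. For perfect sensing and additive reward, Zhao, Krishnamachari and Liu~\cite{ZKL} found the round-robin structure of myopic sensing and showed that its throughput saturates geometrically in $N$. Lemma~\ref{lem:flat} is in the same spirit. Optimality for positively correlated channels was proved in~\cite{ALJZK} for $k=1$ and in~\cite{AL} for every $k$. Banks and Sundaram~\cite{BS} proved myopic optimality for noisy arms of two types that never change state, with one play per slot and geometric discounting.

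With ACK feedback, Liu, Zhao and Krishnamachari~\cite{LZK} proved optimality for two channels under~\eqref{eq:old}. General $N$ and $k$ are treated in~\cite{WCLA}, the work closest to ours, and for additive reward in~\cite{LWZ}, again with a restricted false alarm rate. The condition in~\cite{WCLA2} allows any $\epsilon$, but over an infinite horizon it requires $\beta\rho\le\min_j\Delta_j/(\min_j\Delta_j+\max_j\Delta_j)\le1/2$. Approximation factors for myopic sensing appear in~\cite{LZ}. More general observation models are studied under parameter restrictions in~\cite{MMG,Wang16}. Theorem~\ref{thm:main} trades such restrictions for assumptions on $N$ and the initial belief, so it does not contain these results.

Regular utilities were introduced in~\cite{WC}. For sensing $k$ channels and using at most $m$, Liu, Liu and Ahmad~\cite{LLA} give sufficient conditions under perfect sensing, and a counterexample with high initial beliefs. Index heuristics for other non-additive rewards are studied in~\cite{RSF}.

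Comparing a policy with a fluid relaxation is a standard method~\cite{WW}, as is the use of time-dependent Lagrange multipliers~\cite{BrS}. The new step behind Theorem~\ref{thm:all} is Lemma~\ref{lem:fluid}, which shows that the myopic fluid solves the relaxation at every false alarm rate.

\section{Conclusion}\label{sec:conclusion}

For sufficiently many identical, positively correlated channels and a stationary start, myopic sensing is exactly optimal for every mildly concave utility and every non-resonant detector, over all horizons. With false alarms, the logarithm is the most concave $\alpha$-fair utility for which such a statement holds. We have not determined whether exact optimality persists for all $N$ when $k\ge2$ and the false alarm rate is high; Theorem~\ref{thm:all} bounds the possible loss in that case.

\appendices

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}

(a) By Lemma~\ref{lem:K}, $R$ preserves convex nondecreasing functions and multiplies Lipschitz constants by at most $\rho$. After one step the chain lies in $[\wo,p_{11}]$, so $\mu_{s+1}=R\mu_s\ge a_s$ and $a_s\le p_{11}$. Since $\mu_1(y)\ge\tau(y)\ge\rho y$, we have $\mu_{s+1}=R^s\mu_1\ge\rho\mu_s$.

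(b) Choose $\ell_0<1$ with $\mathsf P_0(\ell\le\ell_0)>0$. From any belief in $[\wo,p_{11}]$, such an observation has probability at least $(1-p_{11})\mathsf P_0(\ell\le\ell_0)$. On that interval, $y-\tau(\varphi_{\ell_0}(y))$ is bounded below by a positive constant. A fixed number of consecutive such observations therefore leaves the chain at $\wo$. Hence $\inf_yR^n(y,\{\wo\})>0$ for some $n$, and the terms of $L$ decay geometrically.

(c) In the ACK model, $\varphi(y)\le\wo$ on a neighborhood of $\wo$. On that neighborhood, $\mu_{s+1}(y)=qy\mu_s(p_{11})+(1-qy)a_s$ is affine for every $s$.

In general, the $s$th term of $\chi(r)$ lies in $[0,\rho^s]$. So it suffices that every $\mu_s$ be differentiable at $\wo$. Write $\mu_{s+1}$ as the integral of~\eqref{eq:persp} with $f=\mu_s(\cdot\vee\wo)$. The integrands are convex, so one-sided derivatives pass under the integral. An integrand with $\ell\in\{0,\infty\}$ is affine. Any other is differentiable at $y$ unless $\tau(\varphi_\ell(y))$ equals $\wo$ or is a kink of $\mu_s$. By induction and Fubini's theorem, a kink of $\mu_s$ at $\wo$ requires
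\begin{equation}\label{eq:return}
\tau\circ\varphi_{\ell_n}\circ\cdots\circ\tau\circ\varphi_{\ell_1}(\wo)=\wo
\end{equation}
on a set of $(\ell_1,\dots,\ell_n)\in(0,\infty)^n$ of positive measure, for some $1\le n\le s$.

The left side of~\eqref{eq:return} is strictly increasing in $\ell_n$, which settles the case without atoms. For a finite alphabet, fix $\wo$ and the sequence. The difference of the two sides is a rational function of $\rho$. Divided by $\rho$, it tends to $\varphi_{\ell_n}(\wo)-\wo\ne0$ as $\rho\to0$. So it has finitely many zeros, and there are only countably many sequences.

\section{Proof of Lemma~\ref{lem:super}}\label{app:super}

\textbf{We first bound the growth of the marginal utility.}
Fix $a\le p_{11}$. We have $h_a(j+1)-h_a(j)=(1-a)\gamma_j$, where
\[
\gamma_j\triangleq\E\Delta_{j+1+\Bin(k-1-j,a)}\quad(j\le k-1),\qquad \gamma_j\triangleq\Delta_k\quad(j\ge k).
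\]
Put $d_l\triangleq\Delta_l-\Delta_{l+1}$. Then $\gamma_j-\gamma_{j+1}=(1-a)\bar d_j\ge0$, where $\bar d_j\triangleq\E d_{j+1+\Bin(k-2-j,a)}$ for $0\le j\le k-2$ and $\bar d_j\triangleq0$ otherwise.

Take $x\in[a,1]^k$ and a finite vector $y$ of probabilities. Let $J_1$ and $J_2$ be independent sums of independent Bernoulli variables, with parameters $(x_i-a)/(1-a)$ and $y_i$ respectively. Put $J\triangleq J_1+J_2$ and $\Psi(x,y)\triangleq\E\gamma_J$. This function is nonincreasing in every argument. We claim that
\begin{equation}\label{eq:euler}
-\sum_ix_i\frac{\partial\Psi}{\partial x_i}-\sum_iy_i\frac{\partial\Psi}{\partial y_i}\le(1-\kappa)\Psi .
\end{equation}

Let $J_{-i}$ be $J$ without the relevant Bernoulli variable. Then $-\partial\Psi/\partial x_i=\E\bar d_{J_{-i}}$ and $-\partial\Psi/\partial y_i=(1-a)\E\bar d_{J_{-i}}$. Also $x_i$ equals the probability that its variable is $1$, plus $a$ times the probability that it is $0$. The left side of~\eqref{eq:euler} is therefore the expectation of
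\begin{equation}\label{eq:point}
(J-aJ_2)\,\bar d_{J-1}+a(k-J+J_2)\,\bar d_J .
\end{equation}
This vanishes if $J\ge k$.

Otherwise, condition on $J$ and $J_2$, and let $Z\triangleq J+\Bin(k-1-J,a)$, so that $\gamma_J=\E\Delta_{Z+1}$. Put $\theta_l\triangleq\Delta_{l+1}/(l+1)$. This sequence is nonincreasing, and mild concavity says that $d_l\le\theta_l$. Hence
\[
\bar d_{J-1}\le\E\theta_Z,\qquad a(k-1-J)\,\bar d_J\le\E[(Z-J)\theta_Z],\qquad \bar d_J\le\E\theta_Z .
\]
The second inequality uses $\E[Xf(X)]=na\,\E f(1+\Bin(n-1,a))$ for $X\sim\Bin(n,a)$. The third uses that $1+\Bin(n-1,a)$ is stochastically larger than $X$. Thus~\eqref{eq:point} is at most
\[
\E\big[\big(J-aJ_2+Z-J+a(1+J_2)\big)\theta_Z\big]=\E\Big[\frac{Z+a}{Z+1}\Delta_{Z+1}\Big]\le\Big(1-\frac{1-a}k\Big)\gamma_J .
\]
This proves~\eqref{eq:euler}. It follows that $\lambda^{1-\kappa}\Psi(a\vee\lambda x,\lambda y)$ is nondecreasing in $\lambda\in(0,1]$, and so
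\begin{equation}\label{eq:psi}
\rho\,\Psi(a\vee\rho x,\rho y)\le\rho^\kappa\,\Psi(x,y).
\end{equation}

\textbf{We next bound the value of the unsensed channels.}
For $y\in[0,1]^{N-k}$, adding the entries of $y$ one at a time gives
\[
I_a(x,y)\triangleq\Phi_a\Big(\frac{x-a}{1-a},y\Big)-F(x)=(1-a)\sum_iy_i\,\Psi(x,y_1,\dots,y_{i-1}).
\]
This function is nonnegative, nondecreasing in $y$ and nonincreasing in $x$. By~\eqref{eq:psi},
\begin{equation}\label{eq:I}
I_a(x',y')\le\rho^\kappa I_a(x,y)\qquad\text{if }x'\ge a\vee\rho x\text{ and }y'\le\rho y .
\end{equation}

\textbf{We finally prove the lemma.}
Raising a sensed belief to $\wo$ leaves $U_t$ unchanged. It increases the left side of the claimed inequality at a rate of at least $\Delta_k\ge c$. So we may assume $\omega_i\ge\wo$ for $i\in A$. Put $I_s\triangleq I_{a_s}(\mu_s(\Omega_A),\eta_s(\Omega_{A^c}))$. Then
\[
U_t(\Omega)=W_t(\Omega_A)+\sum_{s=0}^{T-t}\beta^sI_s .
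\]
For $i\in A$, we have $\E\eta_s(\omega_i')=(\mu_{s+1}(\omega_i)-a_s)/(1-a_s)$. For $i\notin A$, convexity of $\eta_s$ and $\eta_s(\wo)=0$ give $\eta_s(\tau(\omega_i))\le\rho\,\eta_s(\omega_i)$. The next beliefs are independent and $\Phi_a$ is multi-affine. Lemma~\ref{lem:one}(a) and~\eqref{eq:I} therefore give
\[
F(\Omega_A)+\beta\,\E U_{t+1}(\Omega')\le W_t(\Omega_A)+\rho^\kappa\sum_{s=0}^{T-t-1}\beta^{s+1}I_s .
\]
The right side is smaller than $U_t(\Omega)$ by at least $(1-\rho^\kappa)I_0$. Since $I_0\ge\Delta_k\sum_{i\notin A}(\omega_i-\wo)^+$, the lemma follows.

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

We first show that, for all $n$, $z\in[0,1]^{N-n}$ and $y\in[0,\wo]^n$,
\begin{equation}\label{eq:queue}
V_t(z,\wo,\dots,\wo)-V_t(z,y)\le\Lambda\sum_{i=1}^n\rho^{\lfloor(i-1)/k\rfloor}(\wo-y_i).
\end{equation}
We use backward induction. By symmetry, some optimal action at $(z,\wo,\dots,\wo)$ senses exactly the first $j\le k$ of the last $n$ channels. Keep that action. Lowering these $j$ beliefs costs at most $\Lambda\sum_{i\le j}(\wo-y_i)$, by Lemma~\ref{lem:V}. For the other $n-j$ channels, the deficits are multiplied by $\rho$ in the next slot, and their positions decrease by at most $k$. The induction hypothesis bounds their contribution by the remaining terms of~\eqref{eq:queue}.

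For $\Omega\in\mathcal S$, list its $n\ge N-k$ entries not exceeding $\wo$ as $y_1\ge\dots\ge y_n$. Condition~\eqref{eq:stock} gives $\wo-y_i\le\rho^{\lfloor(n-i)/k\rfloor}$. Moreover,
\[
\lfloor(i-1)/k\rfloor+\lfloor(n-i)/k\rfloor\ge N/k-3 .
\]
So the right side of~\eqref{eq:queue} is at most $\delta_N$. The lower bound in the lemma follows from monotonicity. Finally, $D(\Omega,A^*)$ is at most the sum of the deficits $\wo-y_i$ with $i\le k$, and these have weight one in~\eqref{eq:queue}.

\section{Proof of Corollary~\ref{cor:rra}}\label{app:rra}

Put $g(j)\triangleq u(b+aj)$ and $g_j\triangleq g(j)-g(j-1)$.

\textbf{Sufficiency.}
The hypothesis says that $u'$ is nonincreasing and $xu'(x)$ is nondecreasing. Since $b+a(j-1)\ge a(j+1)$, it follows that $\frac{j+1}{j+2}g_j\le g_{j+1}\le g_j$. Equivalently, $0\le g_j-g_{j+1}\le\psi(j)$, where $\psi(j)\triangleq g_{j+1}/(j+1)$.

Let $Y\sim\Bin(j-1,q)$ and $Y'\sim\Bin(j,q)$. Then $\Delta_j=q\,\E g_{Y+1}$ and
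\[
0\le\Delta_j-\Delta_{j+1}=q^2\,\E[g_{Y+1}-g_{Y+2}]\le q^2\,\E\psi(Y+1).
\]
We also have $jq\,\E\psi(Y+1)=\E[Y'\psi(Y')]$ and $q\,\E\psi(Y+1)\le\E\psi(Y')$. Adding these gives
\[
(j+1)(\Delta_j-\Delta_{j+1})\le q\,\E g_{Y'+1}=\Delta_{j+1}.
\]
So the utility is mildly concave, and Theorem~\ref{thm:main} applies.

\textbf{Necessity.}
Let $u$ be safe at some $\epsilon\in(0,1)$. For $k=2$, Theorem~\ref{thm:nec}(b) gives
\[
0\ge\Delta_2-\Delta_1=q^2[u(b+2a)-2u(b+a)+u(b)].
\]
Letting $a\downarrow0$ shows that $u''\le0$.

Next fix $b,x>0$ and $p\in(0,1)$. Take $a=x/(qpk)$ and let $k\to\infty$. By the law of large numbers,
\[
G'(z)=kq\,\E g_{1+\Bin(k-1,qz)}\longrightarrow\frac xp\,u'\Big(b+\frac{xz}p\Big).
\]
Theorem~\ref{thm:nec}(a) forces $u'(b+x)\ge\epsilon p\,u'(b+px)$. Letting $b\downarrow0$ gives
\[
u'(x)\ge\epsilon p\,u'(px)\qquad\text{for all }x>0,\ p\in(0,1).
\]
If this holds for every $\epsilon<1$, then $xu'(x)$ is nondecreasing, which proves part 1. For $u'(x)=x^{-\alpha}$ and a single $\epsilon>0$, it reads $\epsilon p^{1-\alpha}\le1$ for all $p\in(0,1)$. Hence $\alpha\le1$, which proves part 2.

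\section{Proof of Lemma~\ref{lem:fluid}}\label{app:fluid}

By induction, the fluid has mass at most $k$ above $\wo$: all such mass is sensed, and unsensed mass stays at or below $\wo$. So there are thresholds $\lambda_t\le\wo$ such that sensed mass lies at or above $\lambda_t$ and unsensed mass lies at or below it.

Put $f_{T+1}=0$, and define backward
\[
\alpha_t(y)\triangleq\beta^{t-1}y+Kf_{t+1}(y),\qquad c_t\triangleq\alpha_t(\lambda_t)-f_{t+1}(\tau(\lambda_t)),\qquad f_t\triangleq(\alpha_t-c_t)\vee(f_{t+1}\circ\tau).
\]
These functions are convex and piecewise linear. Primes denote right derivatives. We claim that
\begin{equation}\label{eq:slope}
\alpha_t'(y)\ge\rho f_{t+1}'(y\vee\tau(y)),\qquad 0\le y<1 .
\end{equation}

\textbf{We first record what~\eqref{eq:slope} implies.}
Put $H_t\triangleq\alpha_t-f_{t+1}\circ\tau$. Then $H_t$ is nondecreasing on $[0,\wo]$. For $y>\wo$, integration and convexity give
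\[
\alpha_t(y)-\alpha_t(\wo)\ge\rho[f_{t+1}(y)-f_{t+1}(\wo)]\ge f_{t+1}(\tau(y))-f_{t+1}(\wo),
\]
so $H_t(y)\ge H_t(\wo)$. Therefore
\begin{equation}\label{eq:thr}
f_t=\alpha_t-c_t\ \text{ on }[\lambda_t,1],\qquad f_t=f_{t+1}\circ\tau\ \text{ on }[0,\lambda_t],
\end{equation}
and consequently
\begin{equation}\label{eq:sand}
\rho f_{t+1}'(y\vee\tau(y))\le f_t'(y)\le\alpha_t'(y).
\end{equation}

\textbf{We next prove~\eqref{eq:slope} by backward induction.}
It is immediate at $t=T$. Let $X$ equal $0$ with probability $\epsilon$ and be uniform on $(0,1)$ otherwise. Differentiating~\eqref{eq:ack} and using $(1-qy)\varphi'(y)=\epsilon+q\varphi(y)$ gives
\[
\alpha_t'(y)=\beta^{t-1}+\rho\,\E f_{t+1}'\big(\tau(X\vee\varphi(y))\big).
\]
In the odds coordinate $y/(1-y)$, the map $\varphi$ is multiplication by $\epsilon$, and $\tau$ is concave and nonnegative. Hence $\tau\circ\varphi\ge\varphi\circ\tau$.

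Put $\hat y\triangleq y\vee\tau(y)$ and $v\triangleq\tau(X\vee\varphi(y))$. It follows that $v\vee\tau(v)\ge\tau(X\vee\varphi(\hat y))$. By~\eqref{eq:sand} at $t+1$ and convexity,
\[
\alpha_t'(y)\ge\rho\beta^t+\rho^2\,\E f_{t+2}'\big(\tau(X\vee\varphi(\hat y))\big)=\rho\,\alpha_{t+1}'(\hat y)\ge\rho f_{t+1}'(\hat y).
\]
This is~\eqref{eq:slope}.

\textbf{We finally apply duality.}
Under any policy, each channel satisfies
\[
f_t(\omega_i)\ge\mathbf 1_{\{i\in A\}}(\beta^{t-1}\omega_i-c_t)+\E f_{t+1}(\omega_i').
\]
Summing over channels and slots gives
\[
\sum_{t=1}^T\beta^{t-1}\E Z_t\le Nf_1(\wo)+k\sum_{t=1}^Tc_t .
\]
By~\eqref{eq:thr}, the same inequalities are equalities along the myopic fluid. The right side therefore equals $\sum_t\beta^{t-1}\bar z_t$.

\begin{thebibliography}{99}
\bibitem{WCLA} K.~Wang, L.~Chen, Q.~Liu, and K.~Al~Agha, ``On optimality of myopic sensing policy with imperfect sensing in multi-channel opportunistic access,'' arXiv:1202.0477, 2012.
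\bibitem{WC} K.~Wang and L.~Chen, ``On optimality of myopic policy for restless multi-armed bandit problem: An axiomatic approach,'' \emph{IEEE Trans. Signal Process.}, vol.~60, no.~1, 2012.
\bibitem{LZK} K.~Liu, Q.~Zhao, and B.~Krishnamachari, ``Dynamic multichannel access with imperfect channel state detection,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~5, 2010. See also arXiv:0802.1379.
\bibitem{SS} R.~Smallwood and E.~Sondik, ``The optimal control of partially observable Markov processes over a finite horizon,'' \emph{Oper. Res.}, vol.~21, 1973.
\bibitem{WCLA2} K.~Wang, L.~Chen, Q.~Liu, and K.~Al~Agha, ``On optimality of myopic policy for restless multi-armed bandit problem with non i.i.d. arms and imperfect detection,'' arXiv:1205.5375, 2012.
\bibitem{Whittle} P.~Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, 1988.
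\bibitem{NM} J.~Ni\~no-Mora, ``Markovian restless bandits and index policies: A review,'' arXiv:2601.13045, 2026.
\bibitem{ZKL} Q.~Zhao, B.~Krishnamachari, and K.~Liu, ``On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance,'' \emph{IEEE Trans. Wireless Commun.}, vol.~7, no.~12, 2008.
\bibitem{ALJZK} S.~H.~A.~Ahmad, M.~Liu, T.~Javidi, Q.~Zhao, and B.~Krishnamachari, ``Optimality of myopic sensing in multichannel opportunistic access,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~9, 2009.
\bibitem{AL} S.~H.~A.~Ahmad and M.~Liu, ``Multi-channel opportunistic access: A case of restless bandits with multiple plays,'' in \emph{Proc. Allerton Conf.}, 2009.
\bibitem{BS} J.~S.~Banks and R.~K.~Sundaram, ``A class of bandit problems yielding myopic optimal strategies,'' \emph{J. Appl. Probab.}, vol.~29, 1992.
\bibitem{LWZ} K.~Liu, R.~Weber, and C.~Zhang, ``Low-complexity algorithm for restless bandits with imperfect observations,'' arXiv:2108.03812.
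\bibitem{LZ} K.~Liu and Q.~Zhao, ``On the myopic policy for a class of restless bandit problems with applications in dynamic multichannel access,'' in \emph{Proc. IEEE CDC}, 2009.
\bibitem{MMG} R.~Meshram, D.~Manjunath, and A.~Gopalan, ``On the Whittle index for restless multi-armed hidden Markov bandits,'' arXiv:1603.04739, 2016.
\bibitem{Wang16} K.~Wang, ``Optimality of myopic policy for restless multiarmed bandit with imperfect observation,'' arXiv:1602.00195, 2016.
\bibitem{LLA} Y.~Liu, M.~Liu, and S.~H.~A.~Ahmad, ``Sufficient conditions on the optimality of myopic sensing in opportunistic channel access: A unifying framework,'' arXiv:1309.3692, 2013.
\bibitem{RSF} N.~Raman, Z.~R.~Shi, and F.~Fang, ``Global rewards in restless multi-armed bandits,'' arXiv:2406.00738, 2024.
\bibitem{WW} R.~R.~Weber and G.~Weiss, ``On an index policy for restless bandits,'' \emph{J. Appl. Probab.}, vol.~27, 1990.
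\bibitem{BrS} D.~B.~Brown and J.~E.~Smith, ``Index policies and performance bounds for dynamic selection problems,'' \emph{Management Sci.}, vol.~66, no.~7, 2020.
\end{thebibliography}

\end{document}
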